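# Unconditional payments can establish cooperation in structured populations without monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward and punishment require an institution to know who cooperates. We ask what it can achieve if it observes no strategy and no payoff, and only makes payments fixed in advance. For the prisoner's dilemma with benefit $b$, cost $c$ and fitness linear in income, we obtain exact thresholds at every strength of selection. Under death-birth updating, such payments can take every large connected triangle-free network of bounded degree from a random state to nearly full cooperation if and only if $b>c$. On large connected $k$-regular networks ($k\ge3$) without cycles of length three or four, the threshold for $b/c$ is $k^2/(k^2-2)$ under imitation, and $k/(k-2)$ under pairwise comparison and continuous-time birth-death updating. The payment per head and the duration are bounded independently of population size, although the constants are large. Under death-birth updating on large lattice tori and regular networks of large girth, a lottery drawn independently for each individual suffices for every $b>c$. For weak enough selection, this lottery can have mean zero. In contrast, under death-birth updating and weak selection, no time-invariant nonnegative payments favor cooperation when $b/c$ is close enough to one.

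## 1. Introduction

Population structure supports cooperation only under restrictive conditions. On a large $k$-regular network with weak selection, cooperation needs $b/c>k$ under death-birth (DB) updating and $b/c>k+2$ under imitation (IM). It is never favored under birth-death (BD) or pairwise-comparison (PC) updating [1, 2]. Rigorous versions and extensions of these rules appear in [3–5].

Wang, Chen, Xiao, Szolnoki and Vasconcelos [6] asked how much reward or punishment closes the gap, and how to supply it most cheaply. Using the pair approximation, they found optimal protocols that are constant in time. They emphasized that this saves the expense of monitoring the population state. Their institution must nevertheless observe each individual's action in every interaction. Related work targets particular nodes [7, 8] or allows errors in observed payoffs [9], but still ties payments to behavior. This tie appears indispensable. In the well-mixed model of Vaccario, Verginer and Schweitzer [10], the required bonus diverges as the identification of cooperators approaches guessing.

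There are indications that networks behave differently. Simulations show that payoff noise and social diversity can help cooperators [11–13]. Static environmental heterogeneity changes fixation probabilities [14, 15], and cooperation can be promoted by designing update rates or the network itself [16–18]. We know of no earlier sharp threshold for strategy-independent payments, and of no proof that additive payoff noise makes cooperation take over a large network.

Here we study *blind* protocols, which use no information about strategies, payoffs or update times. We find their exact thresholds for the four rules of [6] on networks without short cycles. We then show that under DB updating, on lattices and regular networks of large girth, an anonymous lottery attains the threshold. The mechanism is related to the haystack model and to selection through founder effects [19, 20]. Here the groups are temporary patches that the payments create on a fixed network.

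## 2. Results

Each of $N$ individuals occupies a vertex and either cooperates ($x_i=1$) or defects ($x_i=0$). Individual $i$ collects a payoff $\pi_i$ from its neighbors and an unconditional payment $g_i(t)$ from the institution. Its fitness is
$$f_i=1-\omega+\omega(\pi_i+g_i),\qquad 0<\omega\le1 .$$
A blind protocol chooses the functions $g_i(t)$ independently of the population. We write $p_C(t)$ for the fraction of cooperators. Section 4 gives the full model, and the Supplementary Material contains the proofs.

### 2.1. Thresholds for blind protocols

The table assigns a number $\kappa$ and a class of networks to each rule. Throughout, $k\ge3$.

| Rule | Network class | $\kappa$ | Threshold for $b/c$ with blind payments | Without payments, weak selection, degree $k$ |
|---|---|---|---|---|
| DB | triangle-free, degrees at most $\Delta$ | $1$ | $1$ | $k$ |
| BD | $k$-regular, girth at least 5 | $1-2/k$ | $k/(k-2)$ | never |
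| IM | $k$-regular, triangle-free | $1-2/k^2$ | $k^2/(k^2-2)$ | $k+2$ |
| PC | $k$-regular, girth at least 5 | $1-2/k$ | $k/(k-2)$ | never |

**Theorem 1.** *Fix $b,c>0$, $\omega\in(0,1]$ and $p_0,\delta\in(0,1)$.*

*(i) Suppose $\kappa b\le c$. Let the network be arbitrary under DB, and $k$-regular under the other rules. If each individual initially cooperates with probability at most $p_0$, then every blind protocol has $\mathbb E\,p_C(t)\le p_0$ for all $t$.*

*(ii) Suppose $\kappa b>c$, and let individuals initially cooperate independently with probability $p_0$. There are constants $N_0,g_{\max},t_{\max}$, depending only on $b,c,\omega,p_0,\delta$ and the degree bound, with the following property. On every connected network in the stated class with $N\ge N_0$, some deterministic blind protocol with payments in $[0,g_{\max}]$ and duration $t_f\le t_{\max}$ achieves*
$$\mathbb E\,p_C(t_f)\ge1-\delta .$$
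*If the payments and duration may depend on $N$, the whole population can be made to cooperate with probability at least $1-\delta$.*

The protocol alternates two kinds of phase. First, large differences in payment determine who is imitated. This creates unanimous patches without the institution learning their strategies. Then the payments around one point of contact are adjusted so that game payoffs decide which patch advances. A cooperating patch has a small advantage, and repeated contests amplify it.

The bound in (ii) also holds, up to an error $o(1)$, on connected networks with the stated degrees and $o(N)$ cycles of length at most four. This includes random regular graphs. The restriction on triangles cannot simply be dropped: on the triangular lattice under DB, conclusion (i) holds whenever $b/c\le15/13$.

Theorem 1 also answers the first question of [6] for an institution that can add blind payments to its incentives. A reward $\mu<c$ per cooperative act replaces $c$ by $c-\mu$. A fine of the same size differs from this reward by an unconditional amount. Hence, on the networks in the table, the threshold for the conditional incentive is $\max\{0,c-\kappa b\}$. The values in [6] are $c-b/k$ for DB, $c-b/(k+2)$ for IM, and $c$ for BD and PC. Under DB, no conditional incentive is needed for any $b>c$.

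### 2.2. An anonymous lottery

The protocols of Theorem 1 use a map of the network. Under DB updating this too can be unnecessary.

Divide time into rounds of length $T+h$. At the start of each round, every individual independently draws a ticket. The ticket fixes its *endowment* $w_i=g_i+(1-\omega)/\omega$ as follows.

| Ticket | Probability | First $T$ time units | Last $h$ time units |
|---|---|---|---|
| red | $\varepsilon$ | $\Lambda^2$ | $w_0$ |
| blue | $\varepsilon\eta$ | $\Lambda$ | $M$ |
| blank | $1-\varepsilon-\varepsilon\eta$ | $\Lambda$ | $\Lambda'$ |

**Theorem 2.** *Consider DB updating with $b>c$, degree $k\ge3$ and $\omega\in(0,1]$. There are lottery parameters and constants $\gamma>0$ and $L_0$, depending only on $b,c,k,\omega$, with the following property. Let the network be a torus $(\mathbb Z/L\mathbb Z)^d$ with $2d=k$ and $L\ge L_0$, or a connected $k$-regular graph of girth at least $L_0$. From every configuration with $n$ cooperators,*
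$$\mathbb P(\text{cooperation fixes})\ge\frac{\gamma n}{1+\gamma n}.$$
*All payments can be taken nonnegative. Alternatively, for all sufficiently small $\omega$, every payment can have mean zero at all times, with $\gamma$ independent of $\omega$.*

Thus a single cooperator takes over with probability bounded away from zero as $N\to\infty$. By Theorem 1(i), this is impossible when $b\le c$.

### 2.3. Comparison between time-varying and time-invariant payments

The optimal conditional protocols of [6] are time-invariant. Blind protocols must vary in time to approach the DB threshold.

**Theorem 3.** *Consider DB updating on any connected network with degrees at most $\Delta$. Suppose*
$$\omega\le\frac1{1+2b\Delta},\qquad 0<b-c\le\frac{b}{200\,\Delta^2(\Delta+1)} .$$
*If each individual initially cooperates with probability $p_0$, then under any time-invariant nonnegative payments cooperation fixes with probability at most $p_0$.*

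## 3. Discussion

In the settings above, an institution can establish cooperation without observing behavior. It only needs to arrange that like strategies meet before they compete. Theorem 2 adds that zero-mean payoff noise, independent across individuals, can do the same for every $b>c$.

The positive results for DB use only that payoffs are bounded and that an individual in a unanimous neighborhood earns more when that neighborhood cooperates. They therefore hold for every symmetric two-strategy game in which mutual cooperation pays more than mutual defection, including the snowdrift and stag-hunt games.

These are results about feasibility, and we do not claim that the protocols minimize cost. Under the index of [6], half the time integral of the squared total outlay, Theorem 1(ii) costs $O(N^2)$. This is the order of the optimum in [6], but our constant is far larger. The payments change fitness by large factors even when $\omega$ is small. The DB and IM thresholds also depend on fitness being linear in income, as it is in [6].

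Three questions remain open: the exact thresholds on networks with many short cycles, the smallest payments that suffice, and whether lotteries attain the thresholds of the other three rules.

## 4. Model and Methods

### 4.1. Prisoner's dilemma game

The network is a finite simple graph without isolated vertices. Let $\Gamma(v)$ be the set of neighbors of $v$, let $k_v=|\Gamma(v)|$, and let $\Gamma(A)$ be the set of vertices with a neighbor in $A$. Payoffs are accumulated:
$$\pi_v=b\sum_{l\in\Gamma(v)}x_l-c\,k_vx_v .$$

### 4.2. Institutional payments

In terms of endowments, $f_v=\omega(w_v+\pi_v)$. We require $w_v>ck_v$, so that fitness is always positive. A blind protocol is a piecewise constant choice of endowments. It may be random, provided it is independent of the initial strategies and of all update events. We write $f(A)=\sum_{l\in A}f_l$.

### 4.3. Strategy update rules

Time is continuous and there is no mutation.

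- **DB.** At rate one, $v$ copies a member of $\Gamma(v)$ chosen with probability proportional to fitness.
- **BD.** Each $l$ reproduces at rate $f_l$, and its offspring replaces a uniformly chosen neighbor.
- **IM.** At rate one, $v$ copies a member of $\Gamma(v)\cup\{v\}$ chosen with probability proportional to fitness.
- **PC.** At rate one, $v$ samples a uniform neighbor $l$ and copies it with probability $1/(1+e^{f_v-f_l})$.

For fixed payments, these rules generate the same sequences of updates as those in [6]. Our BD threshold refers to the clock specified here.

### 4.4. Probabilistic tools

We use the graphical construction of particle systems and the ancestral lineages of voter models [21], together with two inequalities.

*Efron–Stein* [22]. Let $F$ be a square-integrable function of independent inputs, and let $F^{(z)}$ be its value when input $z$ is resampled. Then $\operatorname{Var}F\le\frac12\sum_z\mathbb E(F-F^{(z)})^2$.

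*Dubins–Savage* [23]. Let $\xi_t$ be martingale differences with conditional variances $V_t$. For $n,\gamma>0$,
$$\mathbb P\Big(\exists t:\ \sum_{s\le t}\xi_s\ge n+\gamma\sum_{s\le t}V_s\Big)\le\frac1{1+\gamma n}.$$

---

## Supplementary Material

### S1. Limits of blind protocols: proof of Theorem 1(i)

Condition on the protocol, so that the endowments are deterministic.

**DB and IM updating.** Let $S$ be the set from which $v$ copies, and let $P_v$ be the probability that it adopts strategy 1. For $\theta\ge0$, define
$$q_v=\frac{\sum_{l\in S}(w_l+\theta)x_l}{\sum_{l\in S}(w_l+\theta)} .$$
Direct calculation gives
$$r_v:=P_v-q_v=\frac{\sum_{l\in S}(\pi_l-\theta)(x_l-q_v)}{\sum_{l\in S}(w_l+\pi_l)}.\tag{1}$$
If $S$ is unanimous, then $r_v=0$. Otherwise $r_v\le0$ whenever the cooperators in $S$ have mean payoff at most $\theta$ and the defectors have mean payoff at least $\theta$. For $b\le c$, this holds on every network with $\theta=0$.

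Now let $b>c$, let the network be $k$-regular, and take $\theta=(b-c)k/2$. Suppose the cooperators $A$ and defectors $B$ in $S$ are both nonempty and are joined by $e$ edges. Then
$$\sum_{l\in A}\pi_l\le2\theta|A|-be,\qquad\sum_{l\in B}\pi_l\ge be .$$
Thus $r_v\le0$ if $\theta(|S|-1)\le be$.

Under IM, $S$ is connected and $|S|=k+1$. So it suffices that $(b-c)k^2\le2b$, which is $\kappa b\le c$. Under DB on the triangular lattice, $S$ is a 6-cycle and $e\ge2$. There it suffices that $b/c\le15/13$.

**BD and PC updating.** Suppose a cooperator $l$ is adjacent to a defector $l'$. The condition $\kappa b\le c$ gives
$$\pi_l\le b(k-1)-ck\le b\le\pi_{l'} .$$
Replacing all payoffs by the constant $b$ can therefore only speed up changes from 0 to 1 and slow down changes from 1 to 0.

**Conclusion.** In every case there are deterministic rates $a_{vl}(t)\ge0$ such that
$$\frac{d}{dt}\mathbb Ex_v\le\sum_la_{vl}(t)\,(\mathbb Ex_l-\mathbb Ex_v).$$
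Hence $\max_v\mathbb Ex_v(t)$ is nonincreasing. ∎

### S2. Construction of blind protocols: proof of Theorem 1(ii)

Write $\Delta=k$ in the regular cases. Fix a baseline endowment $w_0>\max\{c\Delta,(1-\omega)/\omega\}$. All endowments below are at least $w_0$, so all payments are nonnegative.

#### S2.1. Storing and moving strategies

In a *ranked phase*, a vertex of level $\ell\in\{0,1,\dots\}$ has endowment $w_0\Lambda^\ell$. Unspecified levels are zero. As $\Lambda\to\infty$, the rules simplify.

- Under DB and IM, if the set from which $v$ copies contains a vertex of positive level, then $v$ copies a uniformly chosen member of highest level.
- Under PC, $v$ always copies a sampled neighbor of higher level and never one of lower level.
- Under BD, a vertex given endowment $w_0\Lambda$ for time $s/\Lambda$, with $s$ large, gives its strategy to all its neighbors. Nothing else changes. We say that it *paints* them.

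In S2.1 and S2.2 we first let $\Lambda\to\infty$. We then let the lengths of the ranked phases, and $s$, tend to infinity. Each statement involves boundedly many vertices, and payoffs are bounded. Convergence is therefore uniform in the network and in whatever happens away from these vertices.

Take a shortest path $z_0,\dots,z_{20m}$. The $m$ edges $\{z_{20s},z_{20s+1}\}$, $0\le s<m$, are *registers*. A register stores a bit when both its endpoints have that strategy. Three operations are available, provided no other vertex of positive level is adjacent to the vertices involved.

*Hold.* Giving both endpoints level 1 preserves the bit. Under BD, this is because a disagreeing neighbor is overwritten at a rate of order $\Lambda$. Registers are held unless they are being overwritten.

*Extend.* Suppose a segment of the path with at least two vertices is unanimous. Give it level 2, and give the next vertex level 1. That vertex acquires the strategy of the segment. Under BD, let the end vertex of the segment paint instead.

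*Read.* Give adjacent vertices $v,i$ levels 2 and 1, or under BD let $v$ paint. They end with a common strategy. Under DB this is the strategy of $v$ or of $i$, each with probability $1/2$. Under the other rules it is that of $v$.

Reading each register at the start produces independent Bernoulli$(p_0)$ bits. Repeated extension copies one register onto an adjacent one.

Call a Markov kernel on $\{0,1\}^m$ *attainable* if blind protocols of finite duration, acting within distance two of the path, realize it on the registers with arbitrarily small total variation error. The error must be uniform in all other strategies. Compositions, mixtures and limits of attainable kernels are attainable.

#### S2.2. A contest between two registers

**Lemma.** *Suppose $\kappa b>c$. Let adjacent registers store $X$ on the left and $Y$ on the right. There are numbers $\alpha_{01}>\alpha_{10}$ such that the following kernel is attainable: replace $X$ by $Y$ with probability $\alpha_{XY}$, and change nothing else. These numbers belong to a finite set that is independent of the network and of $m$.*

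*Proof.* Put $v=z_{20s+10}$, between the two registers. Label the path locally as $\dots,v_{-2},i,v,j,v_2,\dots$. Extend $X$ up to $i$ and $Y$ down to $j$, and then return these trails to level zero.

For each rule we prepare the neighborhood of $v$ and run a contest for a short time $h$. We then read $v,i$ and extend the result back to the left register.

**DB updating.** Put $B=\Gamma(v)\cap\Gamma(v_2)$ and $A=\Gamma(v)\setminus B$, so that $i\in A$ and $j\in B$. Use these levels:

| $i$ | $A\setminus\{i\}$ | $j$ | $B\setminus\{j\}$ | $v_{-2},v_2$ | $v$ |
|---|---|---|---|---|---|
| 6 | 5 | 4 | 3 | 2 | 1 |

There are no edges within $\Gamma(v)$. Thus $i$ and $v_{-2}$ copy each other, as do $j$ and $v_2$. The vertex $v$ copies $i$. Members of $A$ copy $v_{-2}$ or $v$, and members of $B$ copy $v_2$. Members of $\Gamma(A)$ copy from $A$, and members of $\Gamma(B)\setminus\Gamma(A)$ copy from $B$.

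Consequently $A\cup\Gamma(A)$ acquires strategy $X$. Every other vertex within distance two of $v$ acquires $Y$.

For time $h$, give $j$ endowment $M$ and leave the other nearby vertices at baseline. To first order in $h$, only an update of $v$ affects the result. The output is $Y$ with probability $hQ_{XY}+O(h^2)$, where
$$Q_{XY}=\frac12\,\frac{f(B)}{f(A)+f(B)},$$
$$\frac{f(A)}\omega=|A|w_0+(b-c)X\sum_{l\in A}k_l,\qquad\frac{f(B)}\omega=M+O(1).$$
Since $b>c$, the ratio of the values of $f(A)$ at $(X,Y)=(1,0)$ and $(0,1)$ is a constant greater than one. The corresponding ratio for $f(B)$ tends to one as $M\to\infty$. For a fixed large $M$ we obtain $Q_{01}>Q_{10}$.

**BD updating.** Let $i,v,v_2,j,i$ paint, in that order. There are no cycles of length three or four. So afterwards $v$ and $\Gamma(v)\setminus\{j\}$ have strategy $X$, while $j$ and $\Gamma(j)\setminus\{v\}$ have $Y$.

Run at baseline for time $h$. The output is $Y$ with probability $hQ_{XY}+O(h^2)$, where
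$$Q_{XY}=\frac\omega k\big[w_0+b(k-1)Y+bX-ckY\big].$$
Hence $Q_{01}-Q_{10}=\omega[b(k-2)-ck]/k>0$.

**IM updating.** First give $i,j,v$ levels $3,2,1$. The vertices $i$ and $j$ are frozen, while $v$ and the rest of $\Gamma(v)$ acquire $X$. Next give $\Gamma(v)\setminus\{j\}$ level 2 and $j$ level 1. All these vertices are frozen. Neighbors of $\Gamma(v)\setminus\{j\}$ acquire $X$, and the remaining neighbors of $j$ acquire $Y$.

Run the contest as under DB, now with $A=(\Gamma(v)\cup\{v\})\setminus\{j\}$ and $B=\{j\}$. Here $Q_{XY}=f(B)/(f(A)+f(B))$ and
$$f(A)/\omega=kw_0+(b-c)k^2X+b(Y-X).$$
The value at $(1,0)$ exceeds that at $(0,1)$ by $(b-c)k^2-2b>0$. Again $Q_{01}>Q_{10}$ for a fixed large $M$.

For these three rules, repeat the procedure $\lfloor1/h\rfloor$ times and let $h\to0$. The errors total $O(h)$, so the kernel with $\alpha_{XY}=1-e^{-Q_{XY}}$ is attainable.

**PC updating.** First give $i$ level 3 and $v$ level 2. Give level 1 to $v_2$ and to $\Gamma(v)\setminus\{i,j\}$. This puts $X$ on $\Gamma(v)\setminus\{j\}$ and preserves $Y$ at $v_2$.

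Next give $v_2$ level 3 and $j$ level 2. Give level 1 to $\Gamma(j)\setminus\{v,v_2\}$ and to $\Gamma(v)\setminus\{j\}$. By the girth assumption, $\Gamma(v)\setminus\{j\}$ is frozen, while $j$ and $\Gamma(j)\setminus\{v\}$ acquire $Y$. The vertex $v$ has level zero and ends with strategy $X$ with probability $(k-1)/k$, and $Y$ otherwise.

For time $h$, give $v$ and $j$ level 1 and all their other neighbors level 2. Only $X$ and $Y$ can reach $v$. When $(x_v,x_j)=(X,Y)$,
$$f_j-f_v=\omega(Y-X)\,[b(k-2)-ck].$$
For $X\ne Y$, the probability of output $Y$ is therefore
$$\alpha_{XY}=\frac1k+h\,\frac{k-1}{k^2}\left[\frac1{1+e^{f_v-f_j}}-1\right]+O(h^2).$$
For a fixed small $h$ we obtain $\alpha_{01}>\alpha_{10}$.

In every case the numbers $\alpha_{XY}$ depend only on the radius-three neighborhood of $v$, with the path marked. There are finitely many such neighborhoods. ∎

#### S2.3. Amplifying the advantage

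By the lemma, there is $\lambda>1$, independent of $m$, with $\alpha_{01}\ge\lambda^2\alpha_{10}$ for every contest.

Choose an adjacent pair of registers uniformly at random. With probability $1/2$, run their contest. With probability $\alpha_{01}/(2\lambda)$, copy the left register onto the right. Otherwise do nothing.

If the pair stores $(1,0)$, the number of ones increases with probability $\alpha_{01}/(2\lambda)$ and decreases with probability $\alpha_{10}/2$. If it stores $(0,1)$, these probabilities are $\alpha_{01}/2$ and $\alpha_{01}/(2\lambda)$. In both cases an increase is at least $\lambda$ times as likely as a decrease.

Thus $\lambda^{-\#\text{ones}}$ is a supermartingale, as in the biased voter model. The chain eventually becomes unanimous, and it ends at all zeros with probability at most
$$(1-p_0+p_0/\lambda)^m .$$
Choose $m$ large, then the number of steps, and then the accuracy of each step. We obtain a protocol after which the first register stores 1 with probability at least $1-\delta/2$. Its duration and payments are bounded independently of the network.

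#### S2.4. Spreading the result

Let $N>(\Delta+1)^{20m}$, so that every vertex begins a shortest path of length $20m$. Choose a maximal set of vertices at mutual distances greater than $R=40m+10$. Run S2.3 simultaneously on one path from each of them. The paths are too far apart to interfere. Protocols that finish early hold their registers.

Let $O$ be the union of the first registers. Every vertex lies within distance $R$ of $O$. Assign positive levels that decrease strictly with distance from $O$. Break ties with a proper $(\Delta+1)$-coloring, so that adjacent vertices have different levels. The number of levels is bounded.

Under DB, IM and PC, in the limit $\Lambda\to\infty$, vertices of $O$ copy only within their register. Every other vertex copies only neighbors of higher level, and does so at rate at least $1/\Delta$. Under BD, let the successive distance layers paint instead. In each case, after a bounded time, any given vertex has an ancestor in $O$ with probability at least $1-\delta/4$. This ancestor is chosen independently of the strategies.

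Degrees and the relevant rates are bounded, after rescaling time under BD. The usual coupling therefore shows that the error at each vertex from taking $\Lambda$ finite tends to zero uniformly in $N$. Making it at most $\delta/4$ gives $\mathbb Ep_C(t_f)\ge1-\delta$. Some outcome of the protocol's random choices does at least as well as this average, which gives a deterministic protocol.

For full cooperation, use a single path and spread its first register to the entire network, with parameters depending on $N$.

Finally, the cycle restrictions were used only near the paths, and ancestors lie within bounded distance. So $o(N)$ short cycles affect only $o(N)$ vertices. ∎

### S3. The lottery: proof of Theorem 2

Fix any $w_0>ck$ and put $\theta=(b-c)k/2$. We choose $M$, $T$, $\eta$, $\varepsilon$ and $h\le1$ in this order, and then lower bounds for $\Lambda$ and $L_0$. We allow any $\Lambda'\ge\Lambda$. Constants $a,C>0$ may depend on $b,c,k,w_0,M$, and constants $C_T$ may also depend on $T$.

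Let $x$ and $x'$ be the configurations at the beginning and end of a round. Let $n(x)$ count the cooperators, and let $I(x)$ count the edges whose endpoints disagree. We will prove that, for some $\gamma_1>0$ and all $x$,
$$\mathbb E\,n(x')-n(x)\ge\gamma_1I(x),\qquad\operatorname{Var}n(x')\le C_TI(x).\tag{2}$$

#### S3.1. Locality

Define a *neutral process* with the same tickets. In the first phase, a vertex copies a uniform red neighbor if it has one, and a uniform neighbor otherwise. In the second phase, it copies $l$ with probability proportional to $w_l+\theta$. Call these copying probabilities $p_{vl}(t)$.

Construct both processes from the same rate-one clocks. At each update, use a uniform random variable to decide whether strategy 1 is adopted.

Only endpoints of disagreeing edges can change strategy, and each change alters $I$ by at most $k$. Gronwall's inequality gives, for both processes and all tickets,
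$$\mathbb E\,I(x(t))\le C_TI(x)\qquad(0\le t\le T+h).\tag{3}$$

A *chain* at $v$ is a sequence of updates, increasing or decreasing in time. The first occurs within distance two of $v$, and each later one within distance two of its predecessor. A chain of length $m$ exists with probability at most $2[(k^2+1)(T+1)]^m/m!$.

Let $U_v$ be the ball around $v$ of radius $2+2\ell$, where $\ell$ is the length of the longest chain. It depends only on the clocks. Throughout the round, the strategies within distance two of $v$ are determined by the data in $U_v$. They stay unanimous if $x$ is constant on $U_v$.

At most $(k+1)^RI(x)$ balls of radius $R$ contain a disagreeing edge. The factorial tail therefore gives
$$\sum_v\mathbb E\big[\,|U_v|^2\,\mathbf 1\{x\text{ is not constant on }U_v\}\big]\le C_TI(x).\tag{4}$$

Now resample the ticket and the update events of one vertex $z$. If $x$ is constant on $U_z$, nothing changes. Otherwise, every change away from $z$ is transmitted along a chain at $z$ that uses no update of $z$, and so lies in $U_z$. The Efron–Stein inequality and (4) prove the variance bound in (2).

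#### S3.2. Comparison with the neutral process

Put $r_v=P_v-\sum_lp_{vl}x_l$. This vanishes when $\Gamma(v)$ is unanimous, and so is nonzero for at most $2I(x)$ vertices. In the first phase, $|r_v|\le C/\Lambda$. In the second phase, $r_v$ is given by (1), so the same bound holds if $v$ has a blank neighbor.

Given the tickets, solve
$$-\dot\varphi_l=\sum_v\varphi_vp_{vl}-\varphi_l,\qquad\varphi_l(T+h)=1 .$$
Then $0\le\varphi_l\le C_T$, and $\varphi_l=1+O(h)$ during the second phase. Differentiate $\sum_v\varphi_v\mathbb Ex_v$, integrate over the round and average over the tickets. This gives
$$\mathbb En(x')-n(x)=\sum_{v,l}J_{vl}(x_l-x_v)+\int_0^{T+h}\sum_v\mathbb E[\varphi_vr_v]\,dt,\tag{5}$$
where $J_{vl}=\int_0^{T+h}\mathbb E[\varphi_vp_{vl}]\,dt$.

On a torus, a reflection exchanges the endpoints of any edge. Hence $J_{vl}=J_{lv}$, and the first sum vanishes.

For graphs of large girth, expand $\varphi_v$ in iterated integrals. The $m$th term is at most $[k(T+1)]^m/m!$ and depends only on tickets within distance $m+1$. A large neighborhood of each edge is a tree with an automorphism exchanging the endpoints. Hence $|J_{vl}-J_{lv}|\to0$ as $L_0\to\infty$, uniformly for fixed $T$. The first sum in (5) is thus $o(1)I(x)$.

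We estimate the integral in three steps.

1. By (3), the first phase contributes at most $C_TI(x)/\Lambda$ in absolute value.
2. The expected number of strategy changes in the second phase is at most $C_ThI(x)$. Each affects boundedly many $r_v$. Replacing $\varphi_v$ by 1 and freezing the configuration at time $T$ therefore costs at most $C_Th^2I(x)$.
3. Let $y$ be the neutral configuration at time $T$. In the first phase, the expected number $d(t)$ of vertices at which the two processes differ satisfies $\dot d\le kd+C_TI(x)/\Lambda$. Replacing $x(T)$ by $y$ costs at most $C_TI(x)/\Lambda$. So does discarding the vertices with a blank neighbor.

From now on $r_v$ refers to the second phase. We have shown that
$$\mathbb En(x')-n(x)\ge hS(x)-\big[C_T(h^2+\Lambda^{-1})+o(1)\big]I(x),\tag{6}$$
where
$$S(x)=\sum_v\mathbb E\big[r_v(y)\,\mathbf 1\{v\text{ has no blank neighbor}\}\big].$$

#### S3.3. The gain from selection

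For $B\subseteq\Gamma(v)$, let $s_v(B)$ be the expectation of $r_v(y)$ when $B$ is blue, $A=\Gamma(v)\setminus B$ is red, and all other tickets are blank. Given the clocks, another nonblank ticket lies in $U_v$ with probability at most $2\varepsilon|U_v|$. By (4), for $\eta\le1$,
$$S(x)\ge\varepsilon^k\Big[\sum_v\sum_{B\subseteq\Gamma(v)}\eta^{|B|}s_v(B)-C_T\varepsilon I(x)\Big].\tag{7}$$

Put $H=A\cup\Gamma(A)$. If $A$ is nonempty, then in the first phase the neutral process on $H$ is a closed voter model on a connected graph of bounded size. It fails to be unanimous at time $T$ with probability at most $Ce^{-aT}$. Each strategy initially present in $H$ takes over $H$ by time 1 with probability at least $a$. An ancestral lineage outside $H$ moves as a simple random walk until it enters $H$, and then it stays there.

*No blue neighbor.* Here $r_v(y)=0$ once $H$ is unanimous. At most $CI(x)$ vertices have a nonunanimous $H$ initially. Therefore
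$$\sum_v|s_v(\varnothing)|\le Ce^{-aT}I(x).$$

*At least two blue neighbors.* Suppose $x$ is constant within distance two of $v$. Then $\Gamma(v)$ can be nonunanimous in $y$ only if a lineage from it crosses a disagreeing edge of $x$ before entering $H$. Simple random walks started from all vertices cross any given edge $2T/k$ times in total, in expectation. The remaining vertices $v$ number at most $CI(x)$. Hence
$$\sum_v\sum_{|B|\ge2}|s_v(B)|\le CT\,I(x).$$

*Exactly one blue neighbor $j$.* Since there are no triangles, $j\notin H$. Suppose $y$ is constant on $H$. Then $\pi_l-\theta=\theta(2y_v-1)$ for every $l\in A$. If $y_j=y_v$, then $r_v(y)=0$. Otherwise $q_v=y_j+O(1/M)$, and (1) gives
$$r_v(y)=\frac{(k-1)\theta+O(1/M)}{M+O(1)} .$$
Fix $M$ large enough that this is positive. It is then at least a constant $a$, whichever strategy occupies $H$. In particular, $s_v(\{j\})\ge0$ if $x$ is constant on $H$.

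Now suppose $x$ is not constant on $H$. The lineage of $j$ avoids $H$ for time $T$ with probability at least $aT^{-1/2}$. On a regular tree, it suffices that the lineage avoid $v$. On the lattice, with $j=v+e$, it suffices that the lineage first jump to $v+2e$ and then keep its $e$-coordinate relative to $v$ at least 2. Both bounds follow from the probability that a one-dimensional symmetric walk stays positive. They carry over to our finite graphs when $L_0$ is large compared with $T$.

This avoidance event, and the resulting value of $y_j$, depend only on updates outside $H$. Independently, $H$ becomes unanimous for the opposite strategy with probability at least $a$. For large $T$ it follows that
$$s_v(\{j\})\ge aT^{-1/2}-Ce^{-aT}\ge\tfrac a2T^{-1/2}.$$
Each endpoint $v$ of a disagreeing edge supplies at least one such pair $(v,j)$. There are therefore at least $I(x)/k$ such pairs.

Substituting the three estimates into (7) gives
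$$S(x)\ge\varepsilon^k\big[a\eta T^{-1/2}-Ce^{-aT}-C\eta^2T-C_T\varepsilon\big]I(x).$$
Set $\eta=T^{-2}$. The first term has order $T^{-5/2}$ and dominates the next two for large $T$. Fix such a $T$, and take $\varepsilon$ small enough that the bracket is positive. In (6), choose $h$ small and then $\Lambda$ and $L_0$ large. This proves (2), uniformly for all sufficiently large $\Lambda$ and all $\Lambda'\ge\Lambda$.

#### S3.4. Fixation

Let $n_t$ be the number of cooperators after $t$ rounds. Put $\xi_t=\mathbb E[n_t\mid\text{past}]-n_t$, with conditional variance $V_t$. By (2), the conditional drift in round $t$ is at least $\gamma V_t$, where $\gamma=\gamma_1/C_T$.

If cooperation is extinct after round $t$, then
$$\sum_{s\le t}\xi_s\ge n+\gamma\sum_{s\le t}V_s .$$
By the Dubins–Savage inequality, this ever happens with probability at most $1/(1+\gamma n)$. The population becomes unanimous almost surely, which proves the bound.

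For nonnegative payments, take $w_0\ge(1-\omega)/\omega$ and all other endowments at least $w_0$. For payments of mean zero, fix $w_0=ck+1$ and the parameters above independently of $\omega$. Then solve
$$\varepsilon\Lambda^2+(1-\varepsilon)\Lambda=\frac{1-\omega}{\omega}=\varepsilon w_0+\varepsilon\eta M+(1-\varepsilon-\varepsilon\eta)\Lambda' .$$
As $\omega\to0$, $\Lambda$ has order $\omega^{-1/2}$ and $\Lambda'$ has order $\omega^{-1}$. Both are admissible for all sufficiently small $\omega$. ∎

### S4. Time-invariant payments: proof of Theorem 3

The assumptions give $w_l\ge2b\Delta\ge2|\pi_l|$. Use (1) with $\theta=0$, and put $W_v=\sum_{l\in\Gamma(v)}w_l$. By symmetry, $\sum_vw_vW_v(q_v-x_v)=0$. The fixation probability $\rho$ therefore satisfies
$$(\rho-p_0)\sum_vw_vW_v=\sum_vw_vW_v\int_0^\infty\mathbb E\,r_v\,dt .$$
The integrals converge because the absorption time has finite mean. We show that each is nonpositive.

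Put $\sigma=(b-c)\Delta^2\le b/2$, and suppose $\Gamma(v)$ contains both strategies. The cooperators in $\Gamma(v)$ earn at most $\sigma$ in total.

- If $x_v=1$, the defectors in $\Gamma(v)$ earn at least $b$. The numerator in (1) is then at most $\sigma-q_vb$.
- If $x_v=0$, the cooperators earn at most $\sigma-b$. The numerator is then at most $-(1-q_v)b/2$.

For $u\in\{0,1\}$, let $F_u(t)$ be the event that, at time $t$, $\Gamma(v)$ contains both strategies, $q_v<1/2$ and $x_v=u$. The denominator in (1) lies between $W_v/2$ and $3W_v/2$. Hence
$$W_v\,\mathbb E\,r_v\le2\sigma\,\mathbb P(F_1(t))-\frac b6\,\mathbb P(F_0(t)).$$

Let $s=1/(\Delta+1)$. With probability at least $s/e$, during the next $s$ time units $v$ updates exactly once and none of its neighbors updates. On $F_1(t)$, that update selects a defector with probability at least $1/6$, whatever the payoffs. Thus
$$\mathbb P(F_0(t+s))\ge\frac{\mathbb P(F_1(t))}{6e(\Delta+1)} .$$
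Integrating over $t$ shows that $\int_0^\infty\mathbb E\,r_v\,dt\le0$ whenever $\sigma\le b/[72e(\Delta+1)]$. This holds because $72e<200$. ∎

## References

1. H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak, *Nature* **441**, 502 (2006).
2. H. Ohtsuki, M. A. Nowak, *J. Theor. Biol.* **243**, 86 (2006).
3. J. T. Cox, R. Durrett, E. A. Perkins, *Voter model perturbations and reaction diffusion equations*, Astérisque **349** (2013).
4. B. Allen et al., *Nature* **544**, 227 (2017).
5. Y.-T. Chen, The replicator equation in stochastic spatial evolutionary games, arXiv:2010.06025.
6. S. Wang, X. Chen, Z. Xiao, A. Szolnoki, V. V. Vasconcelos, Optimization of institutional incentives for cooperation in structured populations, *J. R. Soc. Interface* **20**, 20220653 (2023); arXiv:2301.06472.
7. T. Cimpeanu, F. C. Santos, T. A. Han, Does spending more always ensure higher cooperation? An analysis of institutional incentives on heterogeneous networks, arXiv:2301.06620.
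8. R. Aurachman, G. Punzo, Node-wise dynamic optimal control for evolutionary games on general multilayer networks, arXiv:2607.29563.
9. S. Wang, C. Yin, X. Chen, M. Cao, Efficiency of cooperation incentives in evolutionary population games under payoff-observation errors, arXiv:2608.30982.
10. G. Vaccario, L. Verginer, F. Schweitzer, The role of administrative costs in policies to improve cooperation, arXiv:2611.12343.
11. M. Perc, *New J. Phys.* **8**, 22 (2006).
12. M. Perc, A. Szolnoki, *Phys. Rev. E* **77**, 011904 (2008).
13. M. A. Amaral, M. A. Javarone, Strategy equilibrium in dilemma games with off-diagonal payoff perturbations, arXiv:2003.12823.
14. K. Kaveh, A. McAvoy, K. Chatterjee, M. A. Nowak, The Moran process on 2-chromatic graphs, arXiv:2009.10693.
15. A. Kargaran, K. Kaveh, K. Chatterjee, Predicting success of cooperators across arbitrary heterogeneous environmental landscapes, arXiv:2604.12546.
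16. Y. Meng, S. P. Cornelius, Y.-Y. Liu, A. Li, Doubly heterogeneous networks facilitate the emergence of collective cooperation, arXiv:2308.02824.
17. J. Svoboda, K. Chatterjee, Density amplifiers of cooperation for spatial games, *Proc. Natl. Acad. Sci. USA* **121** (2024).
18. A. Chowdhury, Protected domains and cooperative invasion on weighted networks, arXiv:2609.10463.
19. J. Maynard Smith, *Nature* **201**, 1145 (1964).
20. J. S. Chuang, O. Rivoire, S. Leibler, *Science* **323**, 272 (2009).
21. T. M. Liggett, *Interacting Particle Systems* (Springer, 1985).
22. B. Efron, C. Stein, *Ann. Statist.* **9**, 586 (1981); J. M. Steele, *Ann. Statist.* **14**, 753 (1986).
23. L. E. Dubins, L. J. Savage, *Proc. Natl. Acad. Sci. USA* **53**, 274 (1965).
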